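# Reconstructing Circular Orderings: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recanati, Kerdreux and d'Aspremont showed that the two-dimensional Laplacian embedding of a permuted circulant Robinson matrix is a regular polygon whose vertices follow the latent ordering. Their proof compares partial sums of cosines through a long case analysis. We replace that analysis by one short induction, which uses only the addition formulas for sine and cosine. The induction also yields strict inequalities, and so determines exactly when the conclusion holds for every choice of eigenvectors.

## 1 Introduction

Seriation is the task of ordering $n$ items from their pairwise similarities. In the circular version, the items occupy unknown positions around a cycle, and two items are more similar when they are closer. The structural assumption is the following.

**Definition 1.1.** A symmetric matrix is a *circular R-matrix* (or circular Robinson matrix) if each row, read cyclically from its diagonal entry, is first non-increasing and then non-decreasing.

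One observes such a matrix with its rows and columns shuffled by the same unknown permutation. *Circular Seriation* asks for an ordering of the items that makes it a circular R-matrix again. The spectral method places the items in the plane using two Laplacian eigenvectors, and sorts them by angle.

The main theorem of Recanati et al. (2018, Theorem 3.2) says that this method is exact for circulant matrices. The eigenvectors of such a matrix are the Fourier modes, so the difficulty is to show that the first mode has the smallest nontrivial Laplacian eigenvalue. We deduce this from the inequality

$$
\sin\frac{\pi}{n}\,\Bigl|\sin\frac{rm\pi}{n}\Bigr|\;\le\;\sin\frac{r\pi}{n}\,\sin\frac{m\pi}{n},\qquad r,m\in\{1,\dots,n-1\},\tag{1}
$$

where $r$ is the width of a band and $m$ is a frequency. The inequality is known. The simplification comes from proving it by an induction that lowers the width and the frequency *together*.

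Section 2 recalls the embedding and discusses earlier work. Section 3 states the theorem and describes the degenerate matrices. Appendix A contains the complete proof, which uses none of the cited results.

## 2 Related Work

### 2.1 Spectral Ordering for Linear and Circular Seriation

Atkins et al. (1998) solve the linear problem by sorting the entries of a Fiedler vector. Coifman et al. (2008) sort the angles of a planar embedding to order tomographic projections. Recanati et al. (2018) prove the guarantee studied here, and Giraud et al. (2021, Lemma D.10) use the underlying eigenvalue inequality in a noisy model.

The only earlier proof of the theorem known to us is the original one (Recanati et al., 2018, Appendix C). We keep its outline of Fourier diagonalization followed by summation by parts. What we replace is its core, Lemmas C.1 and C.2. These distinguish the parity of $n$, the parity of $m$, whether $m$ and $n$ are coprime, and up to four ranges for the length of a partial sum. None of these distinctions occurs in our proof of (1).

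### 2.2 Laplacian Embedding

As in Recanati et al. (2018), a similarity matrix $A$ is symmetric, has non-negative entries, and defines a connected graph. With $D=\operatorname{diag}(A\mathbf 1)$, its Laplacian is $L=D-A$ and its random-walk Laplacian is $L^{\rm rw}=D^{-1}L$.

Choose a real orthonormal eigenbasis $\mathbf 1/\sqrt n,f_1,\dots,f_{n-1}$ of $L$, listed by non-decreasing eigenvalue. The points

$$
\boldsymbol y_j=\bigl(f_1(j),f_2(j)\bigr)\in\mathbb R^2
$$

form a *two-dimensional Laplacian embedding*, or **2-LE**. It depends on the choice of basis. For the matrices considered below, $L^{\rm rw}$ is a positive multiple of $L$, so both Laplacians define the same embeddings.

### 2.3 Link with Chord Inequalities

Inequality (1) is the Fourier counterpart of the theorem of Lükő (1966) on sums of squared diagonals of polygons. Exner (2005, Section 4) states it explicitly, in strict form for $2\le r<m\le n/2$. He reduces it to two inequalities in a real variable, which he asserts without proof. Fabris (2024) determines the Fiedler value of regular ring lattices, the 0/1 case of our matrices, through the Dirichlet kernel.

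The inequality also follows from Perron–Frobenius theory applied to the $\mathfrak{su}(2)$ fusion rules; see Gannon (2002) for background. The identity that closes our induction is one step of the classical Clebsch–Gordan formula, and the induction is modelled on the textbook proof of $|\sin kx|\le k|\sin x|$. It needs no calculus, rearrangement argument or Perron–Frobenius theory. We have not compared it with the proofs of Lükő and Fabris, and claim no priority for the trigonometric lemma by itself.

## 3 Spectral properties of circulant Robinson matrices

Throughout, $n\ge3$ has either parity, $p=\lfloor n/2\rfloor$, and items are indexed by $\mathbb Z_n=\mathbb Z/n\mathbb Z$.

### 3.1 Circular Seriation in the circulant case

**Definition 3.1.** A similarity matrix $A$ belongs to $\mathcal C_R^*$ if $A_{jk}=b_{k-j}$ for a sequence $(b_k)_{k\in\mathbb Z_n}$ with

$$
b_{-k}=b_k\qquad\text{and}\qquad b_0\ge b_1\ge\dots\ge b_p .
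$$

We call $A$ *degenerate* if $n\ge5$ and $b_1=b_{\lfloor (n-1)/2\rfloor}$, or if $n=4$ and $b_1=b_2$.

Every matrix in $\mathcal C_R^*$ is a circular R-matrix. In a degenerate one, all pairs of distinct items are equally similar, except possibly the antipodal pairs.

> **Algorithm 1** (Coifman et al., 2008; Algorithm 2 of Recanati et al., 2018).
>
> *Input:* a similarity matrix.
>
> 1. Compute a 2-LE $(\boldsymbol y_j)$ from $L^{\rm rw}$.
> 2. Sort the items by the polar angle of $\boldsymbol y_j$, taken in $[-\pi/2,3\pi/2)$.
>
> *Output:* the sorted list $\tau(0),\dots,\tau(n-1)$.

**Theorem 3.2.** *Let $A\in\mathcal C_R^*$, let $\sigma$ be a permutation of $\mathbb Z_n$, and let $\tilde A_{jk}=A_{\sigma(j)\sigma(k)}$ be the observed matrix.*

1. *The points*
$$
\boldsymbol y_j=\sqrt{\frac2n}\,\Bigl(\cos\frac{2\pi\sigma(j)}{n},\ \sin\frac{2\pi\sigma(j)}{n}\Bigr)\tag{2}
$$
*form a 2-LE of $\tilde A$. They lie on a circle, in the latent order, at equal angles $2\pi/n$.*

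2. *From (2), or any rotation or reflection of it, Algorithm 1 returns $\tau$ with $\tilde A_{\tau(j)\tau(k)}=A_{jk}$ for all $j,k$. It therefore solves Circular Seriation.*

3. *If $A$ is not degenerate, every 2-LE of $\tilde A$ is a rotation or reflection of (2).*

Parts 1 and 2 are the theorem of Recanati et al., for the whole class $\mathcal C_R^*$. Their proof establishes a weak inequality between eigenvalues and then takes the first Fourier pair as the embedding. Part 3 says when this choice is forced. All three parts are proved in Appendix A.

### 3.2 Degenerate matrices

The hypothesis of part 3 cannot be weakened.

**Proposition 3.3.** *Every degenerate $A\in\mathcal C_R^*$ has a 2-LE in which two items coincide.*

This is proved in Appendix B. For degenerate matrices, the original theorem must therefore be read as a statement about a suitable choice of eigenvectors.

The same caution applies to the algorithm. Take $n=6$ and $(b_0,b_1,b_2,b_3)=(1,1,1,0)$. The Laplacian spectrum is $0,4,4,4,6,6$, and

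$$
f_1=\tfrac1{\sqrt2}(1,0,0,-1,0,0),\qquad f_2=\tfrac12(0,1,1,0,-1,-1)
$$

are orthonormal eigenvectors for the eigenvalue $4$. The list $5,4,0,1,2,3$ sorts the resulting angles, which have ties. It places the zero entries at circular distances $2$, $2$ and $3$, so the reordered matrix is not in $\mathcal C_R^*$.

## 4 Conclusion

A circulant Robinson matrix is a non-negative combination of bands. One induction shows that, among the nonconstant Fourier modes, the first has the largest eigenvalue on every band. This proves the recovery theorem for even and odd $n$ together, and it identifies exactly the matrices whose embedding is unique up to rotation and reflection.

## Appendix A. Proof of Theorem 3.2

We prove (1), sum it over bands to compare the eigenvalues, and then read off the embedding.

**Notation.** Put $s_k=\sin(k\pi/n)$, $c_k=\cos(k\pi/n)$ and $\omega=e^{2\pi i/n}$. For $0<k<n$ we have $s_k=s_{n-k}>0$ and $|c_k|<1$. The value $|s_k|$ depends only on $k$ modulo $n$.

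### A.1 A property of products of sines

**Lemma A.1.** *For integers $1\le r,m\le n-1$, we have $s_1|s_{rm}|\le s_rs_m$. The inequality is strict if $2\le r,m\le n-2$.*

**Proof.** Replacing $(r,m)$ by $(n-r,n-m)$ changes neither side and preserves both ranges, so assume $r+m\le n$. We use induction on $r$.

If $r=1$ or $m=1$, the two sides are equal. Otherwise put $h=r+m-1$, so that $0<h<n$ and $rm=(r-1)(m-1)+h$. Then

$$
s_1|s_{rm}|\;\le\; s_1|s_{(r-1)(m-1)}|\,|c_h|+s_1s_h\;<\;s_{r-1}s_{m-1}+s_1s_h\;=\;s_rs_m .
$$

The first step is the addition formula for the sine. The second is the induction hypothesis, together with $|c_h|<1$ and $s_{r-1}s_{m-1}>0$. By the formula $2s_js_k=c_{j-k}-c_{j+k}$, the third step reads

$$
(c_{r-m}-c_{h-1})+(c_{h-1}-c_{h+1})=c_{r-m}-c_{h+1}.\qquad\blacksquare
$$

### A.2 Eigenvalues of circulant Robinson matrices

Let $A\in\mathcal C_R^*$. The vectors $u_m=(\omega^{jm})_{j\in\mathbb Z_n}$, for $0\le m\le n-1$, form an orthogonal basis of $\mathbb C^n$. Substitution gives

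$$
Au_m=\nu_mu_m,\qquad \nu_m=\sum_{k\in\mathbb Z_n}b_k\,\omega^{km}.
$$

Since $b_{-k}=b_k$, the eigenvalues are real and $\nu_{n-1}=\nu_1$.

**Proposition A.2.** *For $2\le m\le n-2$ we have $\nu_1\ge\nu_m$, with strict inequality if $A$ is not degenerate.*

**Proof.** As a function on $\mathbb Z_n$,

$$
b=b_p\mathbf 1+\sum_{q=0}^{p-1}(b_q-b_{q+1})\,\mathbf 1_{\{-q,\dots,q\}},
$$

where each band has width $2q+1\le n-1$. For $1\le m\le n-1$, summing geometric series gives $\sum_{k\in\mathbb Z_n}\omega^{km}=0$ and $\sum_{k=-q}^{q}\omega^{km}=s_{(2q+1)m}/s_m$. Hence

$$
\nu_1-\nu_m=\sum_{q=0}^{p-1}(b_q-b_{q+1})\left[\frac{s_{2q+1}}{s_1}-\frac{s_{(2q+1)m}}{s_m}\right].\tag{3}
$$

Every weight $b_q-b_{q+1}$ is non-negative, and so is every bracket, by Lemma A.1. Thus $\nu_1\ge\nu_m$.

Now let $A$ be non-degenerate and $2\le m\le n-2$, which forces $n\ge4$. If $n\ge5$, then $b_q>b_{q+1}$ for some $q$ with $3\le2q+1\le n-2$, and that term of (3) is positive by Lemma A.1. If $n=4$, then (3) reads $\nu_1-\nu_2=2(b_1-b_2)>0$. $\blacksquare$

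### A.3 Recovering the order

**Proof of Theorem 3.2.** Every row of $A$ sums to $\nu_0>0$, so $L=\nu_0I-A$ and $L^{\rm rw}=L/\nu_0$. By Proposition A.2, the smallest eigenvalue of $L$ on $\mathbf 1^\perp$ is $\nu_0-\nu_1$. The vectors

$$
\sqrt{2/n}\,\operatorname{Re}u_1,\qquad \sqrt{2/n}\,\operatorname{Im}u_1
$$

belong to this eigenvalue. They are orthonormal because $\sum_j\omega^{2j}=0$ for $n\ge3$. The Laplacian eigenvectors of $\tilde A$ are those of $A$ composed with $\sigma$, which proves part 1.

Sorting the vertices of a regular polygon centred at the origin by angle lists them consecutively, in one direction or the other. So for (2), or any rotation or reflection of it, there are $a\in\mathbb Z_n$ and $\varepsilon\in\{\pm1\}$ with $\sigma(\tau(j))=a+\varepsilon j$ for all $j$. Then $\tilde A_{\tau(j)\tau(k)}=b_{\varepsilon(k-j)}=A_{jk}$, which proves part 2.

If $A$ is not degenerate, Proposition A.2 shows that the eigenspace of $\nu_0-\nu_1$ has dimension two. Any two of its orthonormal bases differ by a $2\times2$ orthogonal matrix, which proves part 3. $\blacksquare$

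## Appendix B. Proof of Proposition 3.3

Let $A$ be degenerate. If $n=4$, then $\nu_1-\nu_2=2(b_1-b_2)=0$.

If $n\ge5$, only two weights in (3) can be nonzero: the one with $q=0$ and, for even $n$, the one with $2q+1=n-1$. Their brackets are $0$ and $1+(-1)^m$ respectively, so $\nu_3=\nu_1$.

In both cases, $\nu_m=\nu_1$ for some $2\le m\le n-2$. The vectors $\operatorname{Re}u_1$ and $\operatorname{Re}u_m$ are nonzero and orthogonal, and both belong to the smallest nontrivial eigenvalue of $L$. After normalization they define a 2-LE. Both are even functions on $\mathbb Z_n$, so the distinct items $1$ and $-1$ have the same image. $\blacksquare$
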